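# The Parts Are More than Their Sizes: Rigidity of Synergy in System Information Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** System Information Decomposition (SID), as formulated by Lyu, Clark and Raviv, describes three random variables by eight numbers, one of which measures synergy. We ask whether it can be strengthened to a coding theorem, in which systems with equal atoms can be re-encoded into each other, variable by variable, with vanishing loss per sample. We settle this for split systems, that is, finite systems made of one independent part per atom. Seven of the parts are determined by their sizes. The synergistic part is a Latin square, and we prove that it is rigid: two Latin squares are asymptotically equivalent only if they coincide up to relabeling. The loss between two systems with identical atoms can be at least half of their synergy, up to an additive constant. We further show that every indecomposable Latin square is an independent unit of synergy. Consequently, no finite list of additive atoms controls the loss, even for three variables.

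## I. Introduction

Partial Information Decomposition [2] divides the information that several sources carry about a target into atoms. Its standard axioms conflict with nonnegativity and the identity property once there are three sources [3]. Lyu, Clark and Raviv [1], [4] trace this conflict to the rule that the whole equals the sum of its parts. For three sources and a separate target, they exhibit systems with identical atoms and different mutual information. For three variables without a separate target, they restore consistency through SID, in which synergy is a single symmetric quantity.

However, SID only says how much there is of each part. For one random variable, the amount is all that matters: long samples from two sources of equal entropy can be re-encoded into each other with negligible loss. The natural strengthening of SID would give each of its atoms this meaning. We determine how far that is possible, measuring the loss by the entropy distance of Matveev and Portegies [6].

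There are three contributions. (i) We prove that two purely synergistic systems are asymptotically equivalent only if they are the same up to relabeling. This classifies all split systems. (ii) We show that the largest distance between purely synergistic systems with $s$ bits of synergy lies between $s/2-O(1)$ and $2s$. (iii) We show that indecomposable synergistic systems satisfy no asymptotic linear relation, so that finitely many further additive atoms cannot close the gap.

Earlier work separates particular systems. The dyadic and triadic distributions [7] have equal entropies, but SID tells them apart. Sun [8] gives four-variable linear sources with equal entropies and different computation capacities. Marton [9] studied rigidity for memoryless correlated pairs. Results about pairs cannot separate our systems, because any two groups of variables in a purely synergistic system form a pair that depends only on the alphabet size.

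The closest results are combinatorial. Tables of abelian groups can be separated by the Balog–Szemerédi–Gowers theorem and sumset estimates [10], and we claim no novelty for that case. The octahedron count of Gowers and Long [11] separates group tables from other Latin squares, and (ii) is an entropy version of that idea. Linearity testing [12] and its extension to other predicates [13] concern maps that preserve almost all constraints. Here both squares are arbitrary, and the maps preserve only a $2^{-o(n)}$ fraction of the constraints. Our proof uses dependent random choice as in [11], self-correction in the spirit of [12] and [14], and Lovász's homomorphism counts [15].

Section II reviews SID and defines the distance. Section III proves rigidity, Section IV treats additional atoms, and Section V discusses the results. The longer proofs are in the Appendix.

## II. System Information Decomposition

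A *system* is a triple $S=(S_1,S_2,S_3)$ of random variables on finite alphabets. We write $SS'$ for the system $((S_i,S_i'))_{i\le3}$ formed from independent $S$ and $S'$, and $S^n$ for $n$ independent copies. Logarithms are to base 2.

**Definition 1** (SID atoms [1]). The redundancy $\operatorname{Red}$ is the Gács–Körner common information [5], the largest entropy of a variable that is a function of each $S_i$. For $\{i,j,k\}=\{1,2,3\}$, the other atoms are

$$
\begin{aligned}
\Psi(\{i\}\{j\})&=I(S_i;S_j)-\operatorname{Red},\\
\Psi(\{i\})&=H(S_i\mid S_j,S_k),\\
\Psi(\{i\}\{jk\})&=I(S_i;S_j\mid S_k)-I(S_i;S_j)+\operatorname{Red}.
\end{aligned}
$$

The last value does not depend on $i$ and is called the *synergy*.

A *Latin square* of order $N$ is a set $L$ of triples, called *cells*, over three alphabets of size $N$, such that any two entries from different alphabets lie in exactly one cell. Elements of the alphabets are *points* of *sort* 1, 2 or 3. An *isotopy* between two squares is a triple of bijections between their alphabets that takes cells to cells. We identify $L$ with the system given by a uniformly random cell.

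**Observation 1.** The systems whose atoms all vanish, except possibly the synergy, are exactly the Latin squares. A square of order $N$ has synergy $\log N$.

Indeed, the seven atoms vanish exactly when the variables are pairwise independent and any two determine the third. The support is then a Latin square. On each cell $p(x_1)p(x_2)=p(x_1)p(x_3)=p(x_2)p(x_3)$, which forces uniformity.

**Definition 2** (Split system). A system is *split* if $S_i=(X_i,(W_A)_{A\ni i})$, where $X$ is a uniform cell of a Latin square, and $X$ and the seven variables $W_A$, $\varnothing\ne A\subseteq\{1,2,3\}$, are mutually independent.

The atoms of a split system are the seven entropies $H(W_A)$ and $\log N$. Thus, in a split system each atom is the size of an actual part.

**Definition 3** (Entropy distance, after [6]). Let

$$
\Delta(S,S')=\min\sum_{i=1}^3\big[H(S_i\mid S_i')+H(S_i'\mid S_i)\big],
\qquad
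\kappa(S,S')=\lim_{n\to\infty}\frac{\Delta(S^n,S'^n)}{n},
$$

where the minimum is over all couplings. The systems are *asymptotically equivalent* if $\kappa(S,S')=0$.

Gluing couplings gives the triangle inequality for $\Delta$, and independent couplings give subadditivity over products. Hence the limit exists and equals the infimum. Both properties pass to $\kappa$, and $\kappa(S^\ell,S'^\ell)=\ell\kappa(S,S')$. The following consequence is standard.

**Lemma 1** (Cancellation). For all systems, $\kappa(SR,S'R)=\kappa(S,S')$.

*Proof.* Subadditivity gives "$\le$". Replacing one copy of $S$ at a time gives $\kappa(S^\ell R,S'^\ell R)\le\ell\kappa(SR,S'R)$. Removing $R$ changes the left side by $O(1)$. Divide by $\ell$ and let $\ell\to\infty$. ∎

## III. Rigidity of the Synergy Atom

**Theorem 1** (Rigidity). Two Latin squares $L$ and $M$ are asymptotically equivalent if and only if they are isotopic. Moreover, if they have the same order and are not isotopic, there is $c>0$ such that, for every $n$, any triple of bijections takes at most a $2^{-cn}$ fraction of the cells of $L^n$ to cells of $M^n$.

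The proof rests on two lemmas, both proved in the Appendix. Fix $N\ge2$, and let $n\to\infty$ along any sequence. Let $\mathbf L=L_1\cdots L_n$ and $\mathbf M=M_1\cdots M_n$ be products of squares of order at most $N$. The factors may depend on $n$ and may have order 1. Let $a$ and $b$ be the orders of $\mathbf L$ and $\mathbf M$.

We say that $\mathbf L$ is *linked to* $\mathbf M$ if $|\log(a/b)|=o(n)$ and some sort-preserving map $\varphi$ on points, with fibers of size $2^{o(n)}$, takes a $2^{-o(n)}$ fraction of the cells of $\mathbf L$ to cells of $\mathbf M$.

**Lemma 2.** If $\Delta(\mathbf L,\mathbf M)=o(n)$, then each of $\mathbf L,\mathbf M$ is linked to the other.

A *diagram* $F$ is a finite set of vertices, each with a sort, and a set of triples, each containing one vertex of every sort. A *labeling* of $F$ in $M$ is a sort-preserving map from vertices to points that takes triples to cells. The number of labelings, $\hom(F,M)$, is positive and is multiplicative over products of squares.

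**Lemma 3.** For every diagram $F$ there are diagrams $F_0=F,F_1,F_2,\dots$ and a number $k_0$, depending only on $F$ and $N$, with the following properties.

(i) For every square $M$ of order at most $N$ there are positive integers $g(f)$, indexed by the labelings $f$ of $F$ in $M$, such that $\hom(F_k,M)=\sum_f g(f)^k$ for all $k\ge0$.

(ii) If $\mathbf L$ is linked to $\mathbf M$, then $\hom(F_k,\mathbf L)\le2^{o(n)}\hom(F_k,\mathbf M)$ for each fixed $k\ge k_0$.

*Proof of Theorem 1.* Isotopic squares have distance zero. Suppose now that $L^n$ and $M^n$ are linked in both directions. Taking $n$th roots in Lemma 3(ii) gives $\hom(F_k,L)=\hom(F_k,M)$ for all $k\ge k_0$. Finite sums of exponentials with positive bases that agree for large $k$ also agree at $k=0$. Hence

$$
\hom(F,L)=\hom(F,M)\quad\text{for every diagram }F. \tag{1}
$$

We conclude by Lovász's argument [15]. Each labeling is an injective labeling of a unique quotient diagram. By induction on the number of vertices, (1) therefore also holds for the numbers of injective labelings. Taking $F$ to be a single vertex shows that the orders agree. Taking $F=L$ then gives an isotopy.

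By Lemma 2, this proves the first claim. For the second, the best fraction $\rho_n$ is supermultiplicative, so $\rho_n^{1/n}$ converges to its supremum. If that supremum were 1, the powers would be linked in both directions. ∎

We can now say exactly what SID omits from a split system.

**Theorem 2** (Classification). Two split systems are asymptotically equivalent if and only if they have the same SID atoms and their Latin squares are isotopic.

*Proof.* Single variables of equal entropy are asymptotically equivalent [6]. So if split systems $S,S'$ with squares $L,M$ have the same atoms, Lemma 1 gives $\kappa(S,S')=\kappa(L,M)$. By Theorem 1, it remains to show that $\kappa(S,S')=0$ forces equal atoms.

The joint entropies of corresponding subsets of variables differ by at most $\kappa(S,S')$, so only the redundancy needs attention. If $U,V$ are independent given $C$, then every $Q$ satisfies

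$$
H(Q\mid C)\le H(Q\mid U,C)+H(Q\mid V,C). \tag{2}
$$

Couple the $n$th powers optimally and put $Q=W_{123}'^{\,n}$, so that $H(Q\mid S_i^n)=o(n)$. For $j=2,3$, the variables $S_1,S_j$ are independent given $(W_{1j},W_{123})$. Thus (2) gives $H(Q\mid W_{1j}^n,W_{123}^n)=o(n)$. One more application gives $H(Q\mid W_{123}^n)=o(n)$. Hence $H(W'_{123})\le H(W_{123})$, and equality follows by symmetry. ∎

Orders 1, 2 and 3 have one isotopy class each, order 4 has two, and order 8 has 1,676,267 [16]. So SID determines a split system up to asymptotic equivalence when its synergy is below two bits. The first failure is the pair of addition tables of $\mathbb Z_2^2$ and $\mathbb Z_4$. The sources of System 1 in [1] form the table of $\mathbb Z_2^3$, which is one of 1,676,267 inequivalent systems with the same atoms.

**Corollary 1.** Let $L,M$ be non-isotopic squares of the same order. Three parties hold the components of $L^n$ and run a deterministic protocol. If their outputs are within total variation distance $o(1)$ of $M^n$, they must communicate $\Omega(n)$ bits.

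*Proof.* Suppose that they communicate $\ell$ bits. Couple the inputs $X$ with an exact sample $Y$ of $M^n$ that equals the outputs with probability $1-o(1)$. Fano's inequality gives $H(X_i\mid Y_i)=H(Y_i\mid X_i)\le\ell+o(n)$. Hence $n\kappa(L,M)\le6\ell+o(n)$. ∎

The distance can be comparable to the synergy itself. Let $\operatorname{oct}(M)$ count the ordered pairs of rectangles in $M$ with the same four entries in corresponding positions. Here a rectangle is an ordered pair of rows with an ordered pair of columns, repetitions allowed. Kwan, Sah, Sawhney and Simkin [17] proved that $\operatorname{oct}(M)=O(N^4)$ for all but a vanishing fraction of the squares of order $N$.

**Theorem 3** (Size of the gap). Any two squares of order $N$ satisfy $\kappa(L,M)\le2\log N$. If $L$ is a group table, then

$$
\kappa(L,M)\ge\tfrac12\log\frac{N^5}{\operatorname{oct}(M)}.
$$

In particular, $\kappa(L,M)\ge\frac12\log N-O(1)$ for every group table $L$ and almost all $M$.

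## IV. Limitations of Finitely Many Atoms

One might try to repair SID by adding further atoms. Call a square of order at least 2 *indecomposable* if it is not isotopic to a product of two smaller squares. The next theorem shows that each such square needs a coordinate of its own.

**Theorem 4** (Independent units of synergy). Let $K_1,\dots,K_m$ be pairwise non-isotopic indecomposable squares, and write $K^\alpha=\prod_jK_j^{\alpha_j}$. There are $c,C>0$ such that, for all $\alpha,\beta\in\mathbb Z_{\ge0}^m$,

$$
c\,\|\alpha-\beta\|_1\le\kappa(K^\alpha,K^\beta)\le C\,\|\alpha-\beta\|_1 .
$$

**Corollary 2.** Let $f_1,\dots,f_d$ be real functions on systems with $f_i(SS')=f_i(S)+f_i(S')$. There are Latin squares $P_n,Q_n$ with synergy $\Theta(n)$ whose SID atoms and whose values of $f_1,\dots,f_d$ differ by $O(1)$, while $\kappa(P_n,Q_n)=\Theta(n)$.

*Proof.* Let $K_1,\dots,K_{d+2}$ be tables of cyclic groups of distinct prime orders $p_j$. Choose a real vector $t\ne0$ with $\sum_jt_j\log p_j=0$ and $\sum_jt_jf_i(K_j)=0$ for all $i$. Apply Theorem 4 with $\alpha_j=\lfloor n\max(t_j,0)\rfloor$ and $\beta_j=\lfloor n\max(-t_j,0)\rfloor$. ∎

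## V. Discussion

*Conceptual implications for SID.* In a split system, seven of the atoms behave like entropy, since any two parts of the same type and size are interchangeable. The synergy gives the right term in the summation rule of [1], but it does not specify a resource. Block coding identifies no two synergistic parts that were not already the same. Thus identical atoms can hide a difference of linear size even in the three-variable setting where SID is consistent.

*Beyond split systems.* We do not classify general triples, nor synergy among four or more variables. The constants in Theorems 1 and 4 are not explicit, and the two bounds in Theorem 3 differ by a factor of four. These questions remain open here.

## Appendix

### A. Approximate Maps between Latin Squares

For points $x,v$ of different sorts, let $x*v=v*x$ be the third point of their cell. Then $(x*v)*v=x$. A *word* $w=(v_1,\dots,v_\ell)$ acts by $x\cdot w=(\cdots(x*v_1)\cdots)*v_\ell$, and its reversal $w^{-1}$ undoes this action. In a product of squares, words act coordinatewise and preserve Hamming distance. Maps on points are applied to words letter by letter.

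A *double move* on sort $i$ is a word of two letters of the same sort $j\ne i$. In a square of order at most $N$, the double moves generate a transitive group $G_i$ of order at most $N!$.

Put $r=4\cdot N!$. A *test word* for sort $i$ has $r$ letters whose sorts repeat the pattern $j,j,j',j'$, where $j,j'$ are the other two sorts. Since $(v,v)$ acts trivially, every element of $G_i$ is the action of a test word. For a uniform test word $w$ and any fixed $y$, the point $y\cdot w$ is uniform.

The group in the next lemma is the classical center of a loop.

**Lemma 4.** For a square $M$ of order $q\le N$, there is an abelian group $Z(M)$, acting freely on each alphabet, such that:

(i) $(y+z)*v=y*v-z$ for all $y,v$ of different sorts and all $z\in Z(M)$;

(ii) if $y,y'$ have the same sort and $y'\notin y+Z(M)$, then, for a uniform test word $w$, every value of $(y\cdot w,y'\cdot w)$ has probability at most $(1-N^{-r})/q$.

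*Proof.* Let $Z_i$ be the group of permutations of alphabet $i$ that commute with $G_i$. It acts freely because $G_i$ is transitive.

For $z\in Z_1$ and $v$ of sort 2, the permutation $\gamma(s)=z(s*v)*v$ of alphabet 3 does not depend on $v$, because $z$ commutes with double moves. So $(z,1,\gamma)$ is an isotopy from $M$ to itself. Likewise there is one of the form $(z,\beta,1)$, and hence also $(1,\beta^{-1},\gamma)$. A self-isotopy that fixes sort $j$ pointwise commutes with the double moves whose letters have sort $j$. Therefore $\beta\in Z_2$ and $\gamma\in Z_3$.

A self-isotopy with two trivial components is trivial. So $z\mapsto\beta$ and $z\mapsto\gamma$ are injective homomorphisms, and by symmetry between the sorts they are isomorphisms. The commutator of $(z,1,\gamma)$ and $(z',\beta',1)$ has two trivial components, so $Z_1$ is abelian. Let $z\in Z(M):=Z_1$ act on the three alphabets by $z,\beta^{-1},\gamma^{-1}$. This gives (i).

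For (ii), suppose that every $g\in G_i$ fixing $y$ also fixes $y'$. Then $yg\mapsto y'g$ is a well-defined element of $Z_i$, contrary to the hypothesis. So each value of $y\cdot w$ occurs with at least two values of $y'\cdot w$, and each such pair has probability at least $N^{-r}$. Every pair therefore has probability at most $1/q-N^{-r}$. ∎

We now return to $\mathbf L$ and $\mathbf M$, and put $Z=\prod_tZ(M_t)$. A *tolerance* consists, for each $n$, of a set $E\subseteq Z$ of size $2^{o(n)}$ and a number $h=o(n)$. Write $y\approx y'$ if, for some $z\in E$, the points $y+z$ and $y'$ differ in at most $h$ coordinates.

Each point is $\approx$ to at most $2^{o(n)}$ points. After enlarging the tolerance, we may reverse this relation, substitute it into $*$ by Lemma 4(i), and chain it a bounded number of times. Chains whose length grows sufficiently slowly are also allowed.

Below, the tolerance may grow from line to line, but it never depends on the points or words under discussion. The same uniformity holds for all $o(\cdot)$ terms. "Almost all" means a fraction $1-o(1)$.

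**Lemma 5.** Let $\mathcal P$ be a set of at most $b\,2^{o(n)}$ pairs of points of one sort in $\mathbf M$, and let $\varepsilon=o(1)$. Call $(y,y')$ *popular* if $(y\cdot w,y'\cdot w)\in\mathcal P$ for at least a $2^{-\varepsilon n}$ fraction of test words $w$. There is a tolerance for which every popular pair satisfies $y\approx y'$.

*Proof.* Let $J$ be the set of coordinates with $y'_t\notin y_t+Z(M_t)$. For a popular pair, Lemma 4(ii) gives $2^{-\varepsilon n}\le|\mathcal P|\,b^{-1}(1-N^{-r})^{|J|}$. Hence $|J|=o(n)$.

Define $z\in Z$ by $y'_t=y_t+z_t$ outside $J$ and $z_t=0$ on $J$. By Lemma 4(i), applying a test word to both points does not change $z$. Every value of $(y\cdot w,y'\cdot w)$ has probability at most $1/b$. So a popular pair shares its $z$ with at least $b\,2^{-\varepsilon n}$ members of $\mathcal P$. Only $2^{o(n)}$ values of $z$ can therefore occur among popular pairs. ∎

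The next lemma is the main step. It turns a map that respects very few cells into one that nearly respects every cell.

**Lemma 6.** If $\mathbf L$ is linked to $\mathbf M$, there are a tolerance and a sort-preserving map $\psi$, with fibers of size $2^{o(n)}$, such that $\psi(x_1)*\psi(x_2)\approx\psi(x_3)$ for every cell $x$ of $\mathbf L$.

*Proof.* We proceed in three steps.

**Step 1: From few cells to almost all cells.** Let $D$ be the set of cells that $\varphi$ takes to cells. Choose $\tau\to0$ with $\tau\ge n^{-1/2}$ such that $D$ has density at least $6\cdot2^{-\tau n}$, and the image of a uniform point takes each value with probability at most $2^{\tau n}/b$.

Whenever a point lies on fewer than $2^{-\tau n}a$ cells of $D$, delete those cells. Repeating this removes at most half of $D$.

Choose independent uniform test words, one for each sort. Call a point $x$ *safe* if all $r$ cells used in computing $x\cdot w$ lie in $D$, where $w$ is the word for its sort. In that case $\varphi(x\cdot w)=\varphi(x)\cdot\varphi(w)$. Each point on a cell of $D$ is safe with probability at least $2^{-r\tau n}$. So the cells of $D$ with three safe points have expected density at least $2^{-(3r+1)\tau n}$.

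Put $\delta=\tau^{1/3}$ and $\varepsilon=\tau^{1/4}$. Call two points of the same sort *close* if they differ in at most $\delta n$ coordinates. Each point is close to at most $V=2^{O(\delta\log(1/\delta))n}=2^{o(\varepsilon n)}$ points. For each sort, apply Lemma 5 to the set $\mathcal P$ of images of close pairs.

Call a safe point $x$ *spoiled* if it is close to a safe point $x'$ for which $(\varphi(x),\varphi(x'))$ is not popular. If close points $x,x'$ are both safe, then $\varphi(w)$ takes their pair of images into $\mathcal P$. The law of $\varphi(w)$ is at most $2^{r\tau n}$ times the uniform law. Hence, for large $n$,

$$
\Pr[x\text{ is spoiled}]\le V\,2^{r\tau n-\varepsilon n}\le2^{-\varepsilon n/2}.
$$

Let $A$ be the set of safe, unspoiled points, and let $D'$ be the set of cells of $D$ with all three points in $A$. By the two estimates, we can fix the words so that $D'$ has density $2^{-O(\tau n)}$. Close points $x,x'\in A$ satisfy $\varphi(x)\approx\varphi(x')$.

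The Hamming distance from a uniform cell to $D'$ is a 1-Lipschitz function of $n$ independent coordinates, and it vanishes with probability $2^{-O(\tau n)}$. By McDiarmid's inequality, it is $O(\sqrt\tau\,n)\le\delta n/2$ for almost all cells.

Let $\pi(x)$ be a point of $A$ within distance $\delta n/2$ of $x$ if one exists, and let $\pi(x)=x$ otherwise. If a cell $x$ is within $\delta n/2$ of $x'\in D'$, then $\pi(x_i)$ and $x_i'$ are close points of $A$. Replace $\varphi$ by $\varphi\circ\pi$. Its fibers still have size $2^{o(n)}$, and now

$$
\varphi(x_1)*\varphi(x_2)\approx\varphi(x_3)\quad\text{for almost all cells.} \tag{3}
$$

**Step 2: Making one argument arbitrary.** Suppose that (3) fails on a fraction $\eta$ of the cells. Call a point *good* if (3) fails on at most a fraction $\sqrt\eta$ of the cells through it. Almost all points are good. A word is good if its letters are. For each good word $w$ of bounded length,

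$$
\varphi(x\cdot w)\approx\varphi(x)\cdot\varphi(w)\quad\text{for almost all }x. \tag{4}
$$

If such a word acts trivially on a sort, we claim that

$$
y\cdot\varphi(w)\approx y\quad\text{for every }y\text{ of that sort.} \tag{5}
$$

By (4) and the fiber bound, (5) holds for a $2^{-o(n)}$ fraction of the points $y$. By pigeonholing, this remains true with a single translation $z$. In each coordinate where $\varphi(w)$ does not act as translation by $z_t$, a uniform $y$ has $(y\cdot\varphi(w))_t\ne y_t+z_t$ with probability at least $1/N$, independently. By Hoeffding's inequality there are only $o(n)$ such coordinates. This proves (5).

Fix sorts $i\ne j$. In each factor $L_t$, consider the group generated on sort $i$ by double moves with letters of sort $j$. Let $G$ be the product of these transitive groups. We construct a random word $u$ of bounded length such that each letter is uniform of sort $j$ and the action of $u$ is uniform on $G$.

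In one factor, call a word of $2\cdot N!$ letters of sort $j$ a *block*. Let $\mu$ be the uniform law on blocks, and let $\nu$ be a law on blocks whose action is uniform on the group. With $B=N^{2\cdot N!}$, the measure $\nu'=(B\mu-\nu)/(B-1)$ is a probability law. Choose one of $B$ positions uniformly. Draw the block in that position from $\nu$ and the other blocks from $\nu'$, independently, and concatenate them. Each block has law $\mu$, and the total action is uniform. Doing this independently in all factors gives $u$.

By (4) and averaging, there is a point $x_0$ of sort $i$ such that, with probability $1-o(1)$,

$$
u\text{ is good and }\varphi(x_0\cdot u)\approx\varphi(x_0)\cdot\varphi(u). \tag{6}
$$

Let $w$ be a good word of at most six letters of sort $j$ that fixes $x_0$. The action of $wu$ is uniform on $G$. So we can couple $u$ with a copy $u'$ that acts as $wu$, and choose an outcome in which both satisfy (6). Applying (5) to $wuu'^{-1}$ gives

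$$
\varphi(x_0)\cdot\varphi(wu)\approx\varphi(x_0)\cdot\varphi(u')\approx\varphi(x_0\cdot u')=\varphi(x_0\cdot u)\approx\varphi(x_0)\cdot\varphi(u).
$$

Undoing $\varphi(u)$, we obtain

$$
\varphi(x_0)\cdot\varphi(w)\approx\varphi(x_0). \tag{7}
$$

Every point $x$ of sort $i$ equals $x_0\cdot w_x$ for a good word $w_x$ of two letters of sort $j$. Indeed, a uniform first letter determines a uniform second letter. For points of the third sort, three letters suffice. Define $\psi_j(x)=\varphi(x_0)\cdot\varphi(w_x)$. For good $v$ of sort $j$, apply (7) to $w_x\,v\,w_{x*v}^{-1}$ to get

$$
\psi_j(x*v)\approx\psi_j(x)*\varphi(v)\quad\text{for every }x\text{ not of sort }j. \tag{8}
$$

By (7), $\psi_j(x_0)\approx\varphi(x_0)$. Iterating (8) along $u$ and using (6) shows that $\psi_j\approx\varphi$ on almost all points of sort $i$, since $x_0\cdot u$ is uniform. By (3) and (8), the same holds on the third sort. Consequently, for every $x$ not of sort $j$,

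$$
\psi_j(x)\approx\varphi(v)*\varphi(v')\quad\text{for almost all cells }\{x,v,v'\}\text{ through }x. \tag{9}
$$

Carry out this construction for each of the three values of $j$. Two of the maps $\psi_j$ are defined at each point, and by (9) they agree up to $\approx$. Let $\psi$ take either value. From now on, also require $\psi(v)\approx\varphi(v)$ of a good point. Almost all points are still good, and

$$
\psi(x*v)\approx\psi(x)*\psi(v)\quad\text{for every }x\text{ and every good }v\text{ of another sort.} \tag{10}
$$

The fibers of $\psi$ have size $2^{o(n)}$. Indeed, by (9) and averaging, some $v$ satisfies $\varphi(x*v)\approx y*\varphi(v)$ for at least half of the points $x\in\psi^{-1}(y)$. Only $2^{o(n)}$ points $x$ can do so.

Moreover, for any given $h'=o(n)$ there is a tolerance such that

$$
\psi(x)\approx\psi(x')\quad\text{whenever }x,x'\text{ differ in at most }h'\text{ coordinates.} \tag{11}
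$$

To see this, let $\mathcal P$ consist of the pairs that are $\approx$, in each entry, to the $\psi$-image of such a pair. Then $|\mathcal P|\le b\,2^{o(n)}$. By (10), $\psi(w)$ takes $(\psi(x),\psi(x'))$ into $\mathcal P$ for every good test word $w$. These words $\psi(w)$ form a $2^{-o(n)}$ fraction of the test words of $\mathbf M$, so Lemma 5 applies.

**Step 3: Making both arguments arbitrary.** Let $(x_1,x_2,x_3)$ be any cell, and let $\ell\to\infty$ sufficiently slowly. Choose independent uniform points $p_1,q_1,\dots,p_\ell,q_\ell$ of sort 1. Define words with letters of sort 2 by

$$
\sigma_0=(x_2),\qquad\sigma_s=\sigma_{s-1}\,\tilde\sigma_{s-1}^{-1},
$$

where $\tilde\sigma_{s-1}$ is obtained by applying the double move $(p_s,q_s)$ to each letter of $\sigma_{s-1}$. Write $\sigma_\ell=(x_2)\,\sigma$. Each letter of $\sigma$ is the image of $x_2$ under a nonempty subsequence of the double moves, so it is uniform.

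Consider a coordinate in which $p_s=q_s$ for some $s$. There $\sigma_s$ reduces to the empty word by cancelling adjacent equal letters, and the recursion preserves this property. So in that coordinate $\sigma$ acts as the single letter $x_2$ does. Each coordinate fails to be of this kind with probability at most $(1-1/N)^\ell$, independently.

Perform the same construction in $\mathbf M$, starting from $\psi(x_2)$ and the points $\psi(p_s),\psi(q_s)$, and call the resulting word $\sigma'$. Since $\ell$ grows slowly, the joint law of these $2\ell$ points is at most $2^{o(n)}$ times the uniform law. By Hoeffding's inequality, with probability $1-o(1)$ only $o(n)$ coordinates fail in either construction. With probability $1-o(1)$, all the $p_s,q_s$ and all letters of $\sigma$ are good. Fix such an outcome.

By (10), each letter of $\sigma'$ is $\approx$ to the image of the corresponding letter of $\sigma$. Therefore

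$$
\psi(x_1)\approx\psi(x_3\cdot\sigma)\approx\psi(x_3)\cdot\sigma'\approx\psi(x_3)*\psi(x_2).
$$

The first relation is (11), because $x_3\cdot\sigma$ and $x_3*x_2=x_1$ differ in $o(n)$ coordinates. The second uses (10) a total of $O(\ell2^\ell)$ times. The third is an equality outside $o(n)$ coordinates. Applying $*\,\psi(x_2)$ to both ends completes the proof. ∎

### B. Proofs of the Main Results

#### 1) Proof of Lemma 2

Take an optimal coupling $(X,Y)$, with value $d=o(n)$. Then $|\log(a/b)|\le d$. Put $T=2^{2d+1}$. Call points $x,y$ of sort $i$ *matched* if both $\Pr[X_i=x\mid Y_i=y]$ and $\Pr[Y_i=y\mid X_i=x]$ are at least $1/T$. Each point has at most $T$ matches.

The six conditional surprisals have total expectation $d$. By Markov's inequality, all three pairs $(X_i,Y_i)$ are matched with probability at least $1/2$. So at least half of the cells of $\mathbf L$ are matched, point by point, to a cell of $\mathbf M$.

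Map each point independently to a random match, and spread the unmatched points evenly. The fibers have size at most $T+\lceil a/b\rceil$. The expected fraction of cells taken to cells is at least $1/(2T^3)$. Thus $\mathbf L$ is linked to $\mathbf M$, and the other direction is symmetric. ∎

#### 2) Proof of Lemma 3

A *twist* $c$ assigns an element $c_e\in Z(M)$ to each triple $e$ of a diagram. A *$c$-labeling* is a sort-preserving map $f$ with $f(e_3)=f(e_1)*f(e_2)+c_e$ for all $e$. Let $\hom^*(F,M)$ be the largest number of $c$-labelings over all twists.

If $\mathbf L$ is linked to $\mathbf M$, then every fixed diagram $F$ satisfies

$$
\hom(F,\mathbf L)\le2^{o(n)}\prod_{t=1}^n\hom^*(F,M_t). \tag{12}
$$

Indeed, with $\psi$ from Lemma 6, the map $f\mapsto\psi\circ f$ has fibers of size $2^{o(n)}$. Outside $o(n)$ coordinates, $\psi\circ f$ is a $c$-labeling for a twist with values in $E$. There are $2^{o(n)}$ choices of the twist, the exceptional coordinates and the values in those coordinates. This gives (12).

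It now suffices to construct diagrams $F_k$ that satisfy (i) and have $\hom^*(F_k,M)=\hom(F_k,M)$ for large $k$.

For distinct vertices $u,u'$ of the same sort, a *gadget* adds $2r$ new vertices, forming two test words $w,\tilde w$. It also adds vertices and triples that record the four walks from $u$ and $u'$ along these words. Their ends are identified so as to impose $u\cdot w=u\cdot\tilde w$ and $u'\cdot w=u'\cdot\tilde w$. Form $F_k$ by attaching $k$ gadgets to each such pair in $F$.

Let $M$ have order $q$, and give $u,u'$ the labels $y,y'$. Let $P$ be the law of $(y\cdot w,y'\cdot w)$ for a uniform test word. The number of extensions to one gadget is

$$
g(y,y')=q^{2r}\sum_\xi P(\xi)^2 .
$$

By Lemma 4, this positive integer depends only on the $Z(M)$-orbits of $y$ and $y'$. It equals $q^{2r-1}$ if the orbits coincide, and it is smaller otherwise.

A twist on the gadget translates the ends of the four walks by fixed elements of $Z(M)$. The number of extensions then becomes $q^{2r}\sum_\xi P(\xi)P(\xi+\zeta)$ for some $\zeta\in Z(M)^2$. By Cauchy–Schwarz, this is at most $g(y,y')$.

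Let $g(f)$ be the product of $g(f(u),f(u'))$ over the pairs. This proves (i). Call $f$ *flat* if it maps each sort into a single $Z(M)$-orbit. Flat maps have a common value $g(f)=\lambda$, and all other maps have $g(f)\le\lambda-1$. Labeling all of $F$ by one cell is flat, so $\hom(F_k,M)\ge\lambda^k$.

Consider any twist of $F_k$, and let $c$ be its restriction to $F$. The number of twisted labelings of $F_k$ is at most

$$
\sum_{c\text{-labelings }f\text{ of }F}g(f)^k. \tag{13}
$$

If no $c$-labeling is flat, then (13) is at most $N^{|V(F)|}(\lambda-1)^k$. This is below $\lambda^k$ for large $k$.

Otherwise, let $f_0$ be a flat $c$-labeling. We may assume that $F$ has a triple, since if it has none there is no twist on $F$. Using that triple, choose a cell $(y_1,y_2,y_3)$ and elements $z_u\in Z(M)$ such that $f_0(u)=y_i+z_u$ for each vertex $u$ of sort $i$. Then $c_e=z_{e_1}+z_{e_2}+z_{e_3}$ for every $e$. Subtracting $z_u$ at each vertex is a bijection from $c$-labelings to labelings, and it preserves $g$. So (13) equals $\hom(F_k,M)$.

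There are finitely many squares of order at most $N$, so one $k_0$ serves for all of them. Applying (12) to $F_k$ gives (ii). ∎

#### 3) Proof of Theorem 3

For the upper bound, couple the systems so that their first two variables agree under fixed bijections.

For the lower bound, take any coupling $(X,Y)$ of $L$ and $M$. Put $s=\log N$, $U_i=(X_i,Y_i)$, $h_i=H(X_i\mid Y_i)=H(Y_i\mid X_i)$ and $h=H(X\mid Y)$. Then $H(U_i)=s+h_i$ and $H(U_1,U_2)=2s+h$.

Draw a row with the law of $U_1$. Draw two columns independently from the conditional law of $U_2$. Then draw a conditionally independent copy of the row, given both columns. Each cell of the resulting rectangle has the law of $(X,Y)$, and the rectangle has entropy at least

$$
4H(U_1,U_2)-2H(U_1)-2H(U_2)=4s+4h-2h_1-2h_2 .
$$

In a group table, three entries of a rectangle determine the fourth. So the four entries of our rectangle have joint entropy at most $3s+4h_3$. Two copies of the rectangle that are conditionally independent given these entries therefore have joint entropy at least $5s+8h-4\sum_ih_i$.

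Their $Y$-part takes at most $\operatorname{oct}(M)$ values. Given the $Y$-part, the $X$-part of the eight cells has entropy at most $8h$. Hence $4\sum_ih_i\ge5s-\log\operatorname{oct}(M)$.

The coupling has value $2\sum_ih_i$, so the bound holds for $\Delta$. It passes to $\kappa$ because $L^n$ is a group table and $\operatorname{oct}(M^n)=\operatorname{oct}(M)^n$. ∎

#### 4) Proof of Theorem 4

The upper bound follows from subadditivity. For the lower bound, Lemma 1 lets us assume that $\alpha$ and $\beta$ have disjoint supports.

Suppose that no $c>0$ works. After taking high powers, we obtain a sequence with $n=\|\alpha-\beta\|_1\to\infty$ and $\Delta(K^\alpha,K^\beta)=o(n)$. Along a subsequence, $(\alpha-\beta)/n\to t\ne0$. Lemmas 2 and 3 give

$$
\sum_jt_j\log\hom(F_k,K_j)=0\quad\text{for every }F\text{ and all large }k. \tag{14}
$$

**Step 1: Extracting rational equations.** Let $N_j$ be the order of $K_j$, and put $Z_j=Z(K_j)$. Let $F$ be a diagram with a distinguished triple. Let $B_F$ be the abelian group generated by its vertices, subject to each triple summing to zero and the vertices of the distinguished triple being zero.

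A flat labeling consists of a cell for the distinguished triple and a homomorphism $B_F\to Z_j$. By the proof of Lemma 3, for all $k\ge0$,

$$
\hom(F_k,K_j)=N_j^2\,|\operatorname{Hom}(B_F,Z_j)|\;\lambda_j^k\,\big(1+R_j(k)\big), \tag{15}
$$

where $R_j(k)$ is a finite rational combination of exponentials $\gamma^k$ with $0<\gamma<1$.

For large $k$, expand $\ln(1+R_j(k))=\sum_\gamma\theta_{j,\gamma}\gamma^k$. The series converges absolutely, its coefficients are rational, and its bases accumulate only at 0. Substitute this into (14) and compare terms in decreasing order of growth. We obtain

$$
\sum_jt_j\log\big(N_j^2|\operatorname{Hom}(B_F,Z_j)|\big)=0, \tag{16}
$$

$$
\sum_jt_j\theta_{j,\gamma}=0\quad\text{for every }\gamma. \tag{17}
$$

A single triple has $B_F=0$, so (16) gives $\sum_jt_j\log N_j=0$. For a power $q$ of a prime $p$, take the diagram of a closed walk that repeats one double move $q$ times. It has $B_F\cong\mathbb Z_q$, so

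$$
\sum_jt_j\log_p|\operatorname{Hom}(\mathbb Z_q,Z_j)|=0. \tag{18}
$$

Equations (17) and (18), over all $F$ and $q$, have rational coefficients and a nonzero real solution. They therefore have a nonzero integer solution $u$.

**Step 2: Obtaining an isotopy.** Put $P=\prod_{u_j>0}K_j^{u_j}$ and $Q=\prod_{u_j<0}K_j^{-u_j}$. By (18) and the structure of finitely generated abelian groups, $\prod_j|\operatorname{Hom}(B_F,Z_j)|^{u_j}=1$ for every $F$. By (17),

$$
\prod_{u_j>0}(1+R_j(k))^{u_j}=\prod_{u_j<0}(1+R_j(k))^{-u_j}
$$

for large $k$. Both sides are finite sums of exponentials, so the identity also holds at $k=0$.

Now (15) gives $\hom(F,P)/|P|=\hom(F,Q)/|Q|$ for every $F$ with a triple, where $|P|$ is the number of cells. Taking two disjoint triples shows that $|P|=|Q|$. Thus $P$ and $Q$ satisfy (1), and they are isotopic.

**Step 3: Unique factorization.** A square with a chosen cell $e$ defines a loop on its third alphabet by $s\circ s'=(s*e_2)*(s'*e_1)$. The table of this loop is isotopic to the square. The construction commutes with products, and an isotopy that matches the chosen cells induces an isomorphism of loops.

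The isotopy between $P$ and $Q$ therefore gives two factorizations of one nontrivial finite loop into directly indecomposable loops. By the Birkhoff–Ore theorem [18], such a factorization is unique up to order and isomorphism. So some $K_j$ with $u_j>0$ is isotopic to some $K_{j'}$ with $u_{j'}<0$, a contradiction. ∎
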